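\documentclass[peerreview,a4paper,12pt]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{mydef}{Definition}
\newtheorem{mycor}{Corollary}
\newtheorem{myprop}{Proposition}
\newtheorem{mythe}{Theorem}
\newtheorem{mylem}{Lemma}

\DeclareMathOperator{\DMC}{DMC}
\DeclareMathOperator{\conv}{co}
\DeclareMathOperator{\CE}{CE}
\DeclareMathOperator{\osc}{osc}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\begin{document}
\sloppy

\title{On the Stability of Input-Equivalence Between Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two channels that can simulate each other by input randomization have the same convex-extreme rows. We determine how much of this survives when both simulations have error at most $\eps\leq 1$ in total variation, for channels with $q\geq 3$ outputs and any finite number of inputs. The channels then have nearly identical subchannels that nearly simulate them, and the worst-case accuracy is of order $\min\{1,(\eps\log q)^{1/3}\}$. We also compare the similarity metric with the quotient metric, in which the number of inputs is held fixed. The worst-case quotient distance is of order $\sqrt{\eps}$, regardless of the alphabet sizes. Three successive perturbations of the rows achieve this order, and two do not. Finally, if channels with $n$ inputs may use $1\leq k\leq n$ additional inputs, the quotient distance is at most of order $\min\{\sqrt{\eps},n\eps/k\}$, and this is tight when $q\geq n\geq 3$. In each case, explicit examples match the upper bound up to an absolute constant.
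\end{abstract}

\section{Introduction}

Comparing channels by asking whether one can simulate the other goes back to Blackwell \cite{Blackwell} and Shannon \cite{Shannon}. Nasser \cite{Nasser} studied the case where the simulation may only randomize the input, and called two channels \emph{input-equivalent} when each simulates the other in this way. He showed that this happens exactly when they have the same set of convex-extreme rows, which is called the \emph{characteristic} \cite[Prop.~2]{Nasser}.

The approximate form of input-equivalence is measured by the \emph{similarity distance} of \cite{Nasser}. It is the smallest $\eps$ such that each channel simulates the other within $\eps$ in total variation. The similarity distance is at most the row-by-row distance between the channels \cite[Prop.~5]{Nasser}, and a compactness argument shows that it induces the quotient topology \cite[Thm.~4]{Nasser}.

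In this paper, we find how far these statements can be made quantitative. The question is natural because an operational comparison of two channels, for instance through their payoffs in randomized games, has finite precision. Such a comparison bounds the similarity distance, and we would like to know what it says about the transition probabilities.

For the characteristic, the answer is a cube-root law. If two channels with $q\geq 3$ outputs are at similarity distance $\eps$, we can delete inputs from both so that the remaining rows agree one by one within $\delta=O((\eps\log q)^{1/3})$, and still simulate the deleted rows within $\delta$. We construct channels showing that, for unrestricted input alphabets, neither the exponent nor the logarithm can be improved.

For the quotient space, the answer is a square-root law. Suppose that we must turn one channel with $n$ inputs into another. Passing to an input-equivalent channel with $n$ inputs is free, and a perturbation costs the largest displacement of a row. In the worst case over $n$, the cost is $1$ if one perturbation is allowed. It is of order $\min\{1,(\eps\log q)^{1/3}\}$ if two are allowed, and of order $\sqrt{\eps}$ if three or more are allowed. In particular, the topological equivalence in \cite[Thm.~4]{Nasser} improves to a H\"older equivalence with exponent $1/2$ and an absolute constant. No larger exponent is possible, even with three inputs and three outputs.

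Geometrically, we are asking what the Hausdorff distance between two polytopes says about their vertices. It is well known that close polytopes can have distant vertex sets; see, e.g., \cite[Sec.~4.2]{AFS}. The closest positive results that we know exclude this by assumption. Nguyen \cite{Nguyen} bounds the distance between the vertex sets linearly when the corners are uniformly non-flat. Arora, Ge, Kannan and Moitra \cite{AGKM} recover vertices from noisy data when each vertex is far from the hull of the others. Our bounds need no such assumption. Two of our tools adapt classical ideas. Bounding the variation of a martingale by a uniformly convex function is familiar from Pisier's work \cite{Pisier}, and Lemma~\ref{lemThin} follows the alteration argument for dominating sets \cite[Ch.~1]{AlonSpencer}.

Section II contains the preliminaries. In Section III, we attach a random walk to a pair of similar channels. The stability of the characteristic is studied in Section IV, and the quotient metric in Section V. In Section VI, we determine how additional input symbols restore a linear bound.

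\section{Preliminaries}

Throughout, $\Y$ is an output alphabet of size $q\geq 3$, and logarithms are natural. We write $\Delta_{\Y}$ for the set of distributions on $\Y$, $e_y$ for the point mass at $y$, and $\|v\|=\frac12\sum_y|v(y)|$ for the total variation norm. For $f\in\mathbb{R}^{\Y}$, let $f(P)=\sum_y f(y)P(y)$ and $\osc(f)=\max_y f(y)-\min_y f(y)$. Then $|f(P)-f(P')|\leq\osc(f)\|P-P'\|$ on $\Delta_{\Y}$.

\subsection{Input-equivalence classes as polytopes}

Let $\DMC_{[m],\Y}$ be the set of channels with input alphabet $[m]=\{1,\ldots,m\}$. It carries the metric $d_m(W,W')=\max_x\|W_x-W'_x\|$, where $W_x=W(\cdot|x)$. Let $\conv(W)$ be the convex hull of the rows of $W$. We use the following facts from \cite{Nasser}.

Two channels are input-equivalent if and only if their hulls are equal, so we identify a class with a polytope $K\subset\Delta_{\Y}$. Its characteristic $\CE(K)$ is its vertex set, and its \emph{input-rank} is $|\CE(K)|$. The quotient space $\DMC^{(i)}_{[n],\Y}$ consists of the polytopes of input-rank at most $n$. The similarity distance $d(K,L)$ is the Hausdorff distance for $\|\cdot\|$, and
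\begin{equation}
\label{eqProj}
d(\conv(W),\conv(W'))\leq d_m(W,W').
\end{equation}
The usual support function formula for the Hausdorff distance reads
\begin{equation}
\label{eqSupport}
d(K,L)=\max_{f\in[0,1]^{\Y}}\Big|\max_K f-\max_L f\Big|.
\end{equation}
Thus $d$ is the largest difference between the optimal average payoffs of the two channels in the randomized games of \cite{Nasser} with payoffs in $[0,1]$.

\subsection{Chains and the quotient metric}

A \emph{link of width $m$} from $K$ to $L$ is a pair $W,W'\in\DMC_{[m],\Y}$ with $\conv(W)=K$ and $\conv(W')=L$. Its \emph{length} is $d_m(W,W')$. A \emph{chain} is a finite sequence of links, each starting at the polytope where the previous one ends.

For $K,L\in\DMC^{(i)}_{[m],\Y}$, let $\rho_m^{\ell}(K,L)$ be the infimum of the total length of a chain from $K$ to $L$ with at most $\ell$ links of width $m$. The \emph{quotient metric} is $\rho_m=\rho_m^{\infty}=\inf_{\ell}\rho_m^{\ell}$. This is the standard quotient of the metric $d_m$ \cite[Sec.~3.1]{BBI}, and it is the largest metric that can replace $d$ in \eqref{eqProj}. We have $d\leq\rho_m\leq\rho_m^{\ell}\leq 1$. Since rows can be repeated, $\rho_m$ is non-increasing in $m$.

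\begin{mylem}
\label{lemLink}
Let $A$ and $B$ be non-empty finite families of points of $\Delta_{\Y}$. Suppose that $s$ disjoint pairs $(a_j,b_j)\in A\times B$ satisfy $\|a_j-b_j\|\leq r$. If $|A|+|B|-s\leq m$, there is a link of width $m$ from $\conv(A)$ to $\conv(B)$ of length at most $\max\{r,d(\conv(A),\conv(B))\}$.
\end{mylem}
\begin{proof}
Use one input for each pair $(a_j,b_j)$. Use one input for each remaining member of $A$ or $B$, pairing it with a nearest point of the other hull. Repeat a pair if fewer than $m$ inputs have been used.
\end{proof}

In particular, $\rho_{2n}^1=d$ on $\DMC^{(i)}_{[n],\Y}$. Also, by pairing common members with themselves, we obtain a link of length at most $d(\conv(A),\conv(B))$ whenever $|A\cup B|\leq m$.

\subsection{Two entropy inequalities}

If $X$ is a random element of $\Delta_{\Y}$, Pinsker's inequality gives
\begin{equation}
\label{eqPinsker}
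H(\E X)-\E H(X)=\E D_{KL}(X\,\|\,\E X)\geq 2\,\E\|X-\E X\|^2.
\end{equation}
If $\|P-P'\|=\delta$, then $|H(P)-H(P')|\leq\delta\log(q-1)+H(\delta,1-\delta)$ \cite{Zhang}. Hence, if $\|P-P'\|\leq\eps\leq 1$, then
\begin{equation}
\label{eqFannes}
|H(P)-H(P')|\leq\eps\log q+\eps\log(e/\eps).
\end{equation}

\section{The random walk between two similar channels}
\label{secWalk}

Let $K=\conv(A)$ and $L=\conv(B)$, where $A$ and $B$ are finite families, and assume that $d(K,L)\leq\eps$. We call the members of the disjoint union $A\sqcup B$ \emph{states}. For each state $u$, choose a distribution $\Pi(u,\cdot)$ on the opposite family whose barycenter is within $\eps$ of $u$. Let $(X_t)_{t\geq 0}$ be the Markov chain with transition matrix $\Pi$. This walk applies the two approximate simulations in turn.

The conditional mean of each increment has norm at most $\eps$. Therefore, for every initial state $u$ and every stopping time $\tau$ of finite mean,
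\begin{equation}
\label{eqDrift}
\|u-\E_uX_\tau\|\leq\eps\,\E_u\tau.
\end{equation}

Fix $r>0$. A state is \emph{near} if it is within $r$ of a state of the opposite family, and \emph{far} otherwise. Choose a maximal collection of disjoint pairs $(a_j,b_j)\in A\times B$, $1\leq j\leq s$, with $\|a_j-b_j\|\leq r$. Let $A_0=\{a_1,\ldots,a_s\}$ and $B_0=\{b_1,\ldots,b_s\}$. The next two lemmas also hold with the two families exchanged.

\begin{mylem}
\label{lemStop}
Let $S\subset A$, and let $\tau$ be the first time that the walk is at a near state or in $S$. If $\E_a\tau\leq T<\infty$ for every $a\in A$, then $A_0\cup S$ is non-empty and
$$d(K,\conv(A_0\cup S))\leq 2r+\eps T.$$
\end{mylem}
\begin{proof}
By maximality, a near state is within $r$ of a member of some chosen pair, hence within $2r$ of $A_0$. So $X_\tau$ is within $2r$ of $A_0\cup S$, and $\E_aX_\tau$ is within $2r$ of $\conv(A_0\cup S)$. Now apply \eqref{eqDrift}, and note that $\conv(A_0\cup S)\subset K$.
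\end{proof}

The walk cannot return to a far state too often. This lets us bound its duration by the number of distinct states that it visits.

\begin{mylem}
\label{lemVisits}
Let $\tau$ be as in Lemma~\ref{lemStop}. Suppose that, from every initial state in $A$, the expected number of distinct states of $A$ among $(X_t)_{t<\tau}$ is at most $\mu$. If $4\mu\eps\leq r$, then $\E_a\tau\leq 4\mu/r$ for every $a\in A$.
\end{mylem}
\begin{proof}
Fix an integer $t_0$, and let $\tau_0=\min\{\tau,t_0\}$ and $T=\max_{a\in A}\E_a\tau_0$. For a far state $a\in A$, let $N_a$ be the number of times $t<\tau_0$ with $X_t=a$.

By convexity of the norm, the conditional expected increment of $\|X_t-a\|$ is always at least $-\eps$. When $X_t=a$, it is at least $r$. Therefore,
$$1\geq\E_a\|X_{\tau_0}-a\|\geq r\,\E_aN_a-\eps T.$$
By the strong Markov property, the mean of $N_a$ from any initial state is at most $(1+\eps T)/r$ times the probability of visiting $a$ before $\tau$. A walk started in $A$ is in $A$ at all even times, so $\tau_0\leq 2\sum_aN_a$. We obtain
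$$T\leq\frac{2\mu(1+\eps T)}{r}\leq\frac{2\mu}{r}+\frac T2.$$
Thus $T\leq 4\mu/r$, and we let $t_0\to\infty$.
\end{proof}

The last lemma makes $\mu$ an absolute constant, at the price of keeping a quarter of the states.

\begin{mylem}
\label{lemThin}
Every set $I$ of states has a subset $S$ with $|S|\leq|I|/4$ such that, from every initial state, the number $R$ of distinct states of $I$ visited before the first visit to $S$ satisfies
$$\mathbb{P}[R\geq 20]\leq\tfrac12\qquad\text{and}\qquad\E R\leq 40.$$
If $S$ is never visited, $R$ counts the states of $I$ on the whole trajectory.
\end{mylem}
\begin{proof}
Put each state of $I$ in a set $S_0$ independently with probability $1/5$. For $u\in I$, let $p(u)$ be the probability that the walk from $u$ visits $20$ distinct states of $I$ before visiting $S_0$. Conditioning on the trajectory shows that the mean of $p(u)$ over $S_0$ is at most $(4/5)^{20}<1/50$. By Markov's inequality, the set
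$$S=S_0\cup\{u\in I:\;p(u)>1/2\}$$
has mean size at most $(1/5+1/25)|I|$. Fix $S_0$ so that $|S|\leq|I|/4$.

The bound $\mathbb{P}[R\geq 20]\leq 1/2$ holds from every state of $I$ by construction. It holds from any other state by waiting for the first visit to $I$. Restarting the walk when it reaches its $20j$-th distinct state of $I$ gives $\mathbb{P}[R\geq 20(j+1)]\leq\frac12\mathbb{P}[R\geq 20j]$. Hence $\E R\leq 20\sum_{j\geq 0}2^{-j}=40$.
\end{proof}

\section{Stability of the input-equivalence characteristic}

An arbitrarily small perturbation can create a vertex in the middle of an edge. We therefore cannot hope to match all the vertices of two similar classes, and we ask instead to match enough of them to generate both classes approximately.

\begin{mydef}
The \emph{matching error} $\kappa(K,L)$ is the smallest $\delta$ for which there exist $s\geq 1$, distinct $P_1,\ldots,P_s\in\CE(K)$ and distinct $P_1',\ldots,P_s'\in\CE(L)$ such that
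$$\max_j\|P_j-P_j'\|\leq\delta,\quad d(K,\conv\{P_1,\ldots,P_s\})\leq\delta,\quad d(L,\conv\{P_1',\ldots,P_s'\})\leq\delta.$$
\end{mydef}

We always have $\kappa\leq 1$, and $\kappa(K,L)=0$ if and only if $\CE(K)=\CE(L)$. Define
$$\omega_q(\eps)=\min\{1,(\eps\log q)^{1/3}\}.$$

\subsection{Upper bounds}

\begin{myprop}
\label{propKappaUpper}
If $d(K,L)\leq\eps$, then $\kappa(K,L)\leq 16\,\omega_q(\eps)$. If moreover $K$ and $L$ have input-rank at most $n$, then $\kappa(K,L)\leq 6\sqrt{n\eps}$.
\end{myprop}
\begin{proof}
We may assume that $\eps>0$. Use the walk of Section~\ref{secWalk} with $A=\CE(K)$, $B=\CE(L)$ and $S=\emptyset$.

For the first bound, let $r=(\eps\log q)^{1/3}$. We may assume that $r\leq 1/16$. Note that $\eps\leq r^3$. If $X_t$ is far, then $X_{t+1}$ is at distance at least $r-\eps$ from its conditional mean, and this mean is within $\eps$ of $X_t$. By \eqref{eqPinsker} and \eqref{eqFannes},
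\begin{align*}
H(X_t)-\E[H(X_{t+1})|X_t]&\geq 2(r-r^3)^2-r^3\big(2+3\log(1/r)\big)\\
&\geq\tfrac53r^2-\tfrac23r^2=r^2.
\end{align*}
Summing up to $\min\{\tau,t_0\}$ and letting $t_0\to\infty$ gives $\E_u\tau\leq r^{-2}\log q$ for every state $u$. Lemma~\ref{lemStop}, applied to both families, shows that the pairs $(a_j,b_j)$ give
$$\kappa(K,L)\leq 2r+\eps r^{-2}\log q=3r.$$

For the second bound, let $r=\sqrt{2n\eps}$. We may assume that $r\leq 1/2$, so that $4n\eps\leq r$. Lemma~\ref{lemVisits} with $\mu=n$ and Lemma~\ref{lemStop} give $\kappa(K,L)\leq 2r+4n\eps/r=4r\leq 6\sqrt{n\eps}$.
\end{proof}

\subsection{Channels for which the bounds are tight}

We now build two channels whose walk loses entropy as slowly as the previous proof permits. The walk reveals a binary word one bit at a time, and each bit is decided by a long simple random walk.

Suppose that $2^D<q$. Identify $\{0,1\}^D$ with a subset of $\Y$, fix $y_0\in\{0,1\}^D$, and let $\ast$ be a further output symbol. For a distribution $p$ on $\{0,1\}^D$ and a \emph{height} $z\in[0,1/2]$, define
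$$\Psi(p,z)=\tfrac12p+(\tfrac12-z)e_{y_0}+ze_{\ast}.$$
The mapping $\Psi$ is affine, and
\begin{equation}
\label{eqPsi}
\|\Psi(p,z)-\Psi(p',z')\|\geq\max\{\tfrac12\|p-p'\|,|z-z'|\},
\end{equation}
with equality when $p=p'$.

\begin{myprop}
\label{propTree}
Let $D\geq 1$ satisfy $2^D<q$, and let $N\geq 2$ be even. There exist $K$ and $L$, both of input-rank $n=(2^D-1)N+2^D$, such that
$$d(K,L)\leq\frac{1}{4DN^3},\qquad\kappa(K,L)\geq\frac1{8N},\qquad\rho_n^2(K,L)\geq\frac1{8N}.$$
\end{myprop}
\begin{proof}
For a binary word $\sigma$ of length $|\sigma|\leq D$, let $p(\sigma)$ be the mass that $p$ gives to the words with prefix $\sigma$, and let $u_\sigma$ be the uniform distribution on these words. With the convention $0/0=0$, define
$$\Phi(p)=\sum_{|\sigma|<D}\frac{4\,p(\sigma0)\,p(\sigma1)}{p(\sigma)},\qquad\Gamma(p)=\Psi\Big(p,\frac{\Phi(p)}{4DN}\Big).$$
The function $\Phi$ is continuous, with values in $[0,D]$. Each of its terms is concave, being the perspective of $x\mapsto 4x(1-x)$. If $p\neq p'$, take a shortest $\sigma$ with $p(\sigma0)\neq p'(\sigma0)$. Then $p(\sigma)=p'(\sigma)>0$, and the term indexed by $\sigma$ is strictly concave on the segment $[p,p']$. So $\Phi$ is strictly concave. Consequently, in any finite set of points $\Gamma(p)$, every point is a vertex of the hull.

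For $|\sigma|<D$ and integers $|i|\leq N$, let
$$p_{\sigma,i}=\frac{N-i}{2N}u_{\sigma0}+\frac{N+i}{2N}u_{\sigma1}.$$
For $i=-N,0,N$, this is $u_{\sigma0},u_\sigma,u_{\sigma1}$ respectively. In $\Phi(p_{\sigma,i})$, the prefixes shorter than $\sigma$ contribute $0$, those of length $|\sigma|$ contribute $1-i^2/N^2$, and each greater length contributes $1$. Therefore,
\begin{equation}
\label{eqPhi}
\Phi(p_{\sigma,i})=D-|\sigma|-i^2/N^2.
\end{equation}

For $|i|<N$, we call $\Gamma(p_{\sigma,i})$ an \emph{even} or \emph{odd} point according to the parity of $i$. We call the points $\Gamma(u_\sigma)$ with $|\sigma|=D$ \emph{leaves}; they have height $0$. The distributions underlying any two of these points are at distance at least $1/(2N)$:
\begin{itemize}
\item If they have the same word $\sigma$, their distance is $|i-i'|/(2N)$.
\item If neither word is a prefix of the other, their supports are disjoint.
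\item If one word is $\sigma$ and the other starts with, say, $\sigma0$, then the first distribution gives mass at least $1/(2N)$ to the prefix $\sigma1$, and the second gives none.
\end{itemize}
By \eqref{eqPsi}, the even points, odd points and leaves are pairwise at distance at least $1/(4N)$.

Let $L$ be the hull of the odd points and the leaves. Let $K$ be the hull of the even points, the leaves, and $2^D-1$ further points $\Gamma(p)$ at distance less than $1/(8DN^3)$ from a leaf. Each $\sigma$ gives $N$ odd points and $N-1$ even points, so both input-ranks equal $n$.

An even or odd point $\Gamma(p_{\sigma,i})$ has both neighbors $\Gamma(p_{\sigma,i\pm1})$ in the other polytope. By \eqref{eqPhi}, it differs from their midpoint only in height, by $1/(4DN^3)$. The leaves belong to both polytopes. This proves the bound on $d(K,L)$.

Two properties give the lower bounds. First, $K$ contains the point $\Gamma(u_\emptyset)$, whose height is $1/(4N)$. Second, by the separation above, a vertex of $L$ that is within $1/(8N)$ of a vertex of $K$ must be a leaf.

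Suppose that $\delta=\kappa(K,L)<1/(8N)$. Then all the points $P_j'$ are leaves, so the points $P_j$ have height at most $\delta$. Every point of $K$ then has height at most $2\delta<1/(4N)$, a contradiction.

Suppose next that two links of width $n$ join $K$ to $M$ and $M$ to $L$, with lengths satisfying $\delta_1+\delta_2<1/(8N)$. (A single link is the case $\delta_2=0$.) Since $K$ and $L$ have input-rank $n$, all the rows that represent them are vertices. Each vertex of $M$ appears as a row in both links. It is thus within $\delta_1$ of a vertex of $K$ and within $\delta_2$ of a vertex of $L$, and the latter must be a leaf. So heights are at most $\delta_2$ on $M$ and at most $\delta_1+\delta_2$ on $K$, again a contradiction.
\end{proof}

\begin{mythe}
\label{theKappa}
For every $q\geq 3$ and $0<\eps\leq 1$,
$$\frac1{30}\,\omega_q(\eps)\leq\sup_{d(K,L)\leq\eps}\kappa(K,L)\leq 16\,\omega_q(\eps),$$
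where the supremum is over classes of arbitrary finite input-rank.
\end{mythe}
\begin{proof}
The upper bound is in Proposition~\ref{propKappaUpper}. In Proposition~\ref{propTree}, take $D=\lfloor\log_2(q-1)\rfloor$, and let $N$ be the smallest even integer with $N\geq(D\eps)^{-1/3}$. Then $d(K,L)\leq\eps$ and $N\leq 3\max\{1,(D\eps)^{-1/3}\}$. Since $\log q\leq 2D\log 2$, we get $1/(8N)\geq\omega_q(\eps)/30$.
\end{proof}

The input-ranks in these examples grow as $\eps\to0$, as the second bound of Proposition~\ref{propKappaUpper} requires. The next proposition shows that, for a fixed output alphabet, the two bounds together have the right order at every input-rank $n\geq 4$.

\begin{myprop}
\label{propRank}
For every $n\geq 4$ and $0<\eps\leq 1$, there exist $K,L\in\DMC^{(i)}_{[n],\Y}$ with $d(K,L)\leq\eps$ and $\kappa(K,L)\geq\frac1{16}\min\{\sqrt{n\eps},\eps^{1/3}\}$.
\end{myprop}
\begin{proof}
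The construction is given in Appendix~\ref{appRank}.
\end{proof}

\section{The quotient metric on the space of input-equivalent channels}

\subsection{An upper bound that does not depend on the alphabets}

The obstruction in Proposition~\ref{propTree} is that a chain with two links must pass through a polytope spanned by nearly common vertices. With three links, it is enough to discard a fraction of the other vertices on each side.

\begin{myprop}
\label{propThree}
If $K,L\in\DMC^{(i)}_{[n],\Y}$ and $d(K,L)\leq\eps$, then $\rho_n^3(K,L)\leq 110\sqrt{\eps}$.
\end{myprop}
\begin{proof}
We may assume that $0<\sqrt\eps\leq 1/110$. Use the walk with $A=\CE(K)$, $B=\CE(L)$ and $r=9\sqrt\eps$, so that $160\eps\leq r$.

Apply Lemma~\ref{lemThin} to the far states of $A$, of which there are at most $n-s$. We obtain $S\subset A$ with $|S|\leq(n-s)/4$ for which Lemma~\ref{lemVisits} applies with $\mu=40$. By Lemma~\ref{lemStop}, the polytope $K_0=\conv(A_0\cup S)\subset K$ satisfies
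$$d(K,K_0)\leq 2r+160\eps/r\leq 36\sqrt\eps.$$
In the same way, we obtain $S'\subset B$ with $|S'|\leq(n-s)/4$ such that $L_0=\conv(B_0\cup S')\subset L$ satisfies $d(L,L_0)\leq 36\sqrt\eps$. The two inclusions give $d(K_0,L_0)\leq 36\sqrt\eps+\eps$.

Lemma~\ref{lemLink} gives links of width $n$ from $K$ to $K_0$ and from $L_0$ to $L$, each of length at most $36\sqrt\eps$. Since $s+|S|+|S'|\leq n$, the same lemma with the pairs $(a_j,b_j)$ gives a link of width $n$ from $K_0$ to $L_0$ of length at most $36\sqrt\eps+\eps$. Adding the three lengths completes the proof.
\end{proof}

\subsection{A lower bound for arbitrary chains}

To bound all chains from below, we use a function of the class that can change quickly only when several rows are spent on a single vertex. We allow $k\geq 0$ additional inputs, as this is needed in Section~\ref{secSpare}.

\begin{mylem}
\label{lemPotential}
Let $K,L\in\DMC^{(i)}_{[n],\Y}$ and $\delta>0$. Let $f_j^+,f_j^-\in\mathbb{R}^{\Y}$, $1\leq j\leq n$, have oscillation at most $2$. Suppose that, on every polytope $M\subset\Delta_{\Y}$ with $d(M,K)<\delta$, two of these functionals with different indices $j$ have no common maximizer. Define $F(M)=\sum_j(\max_Mf_j^+-\max_Mf_j^-)$. Then every chain of width $n+k$ from $K$ to $L$ with total length $\lambda<\delta$ satisfies
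$$|F(K)-F(L)|\leq\lambda\Big(4k+\sum_{j=1}^n\osc(f_j^+-f_j^-)\Big).$$
\end{mylem}
\begin{proof}
Let $(W,W')$ be a link of the chain, and let $W^\theta=(1-\theta)W+\theta W'$ for $0\leq\theta\leq 1$. By \eqref{eqProj}, $d(\conv(W^\theta),K)\leq\lambda<\delta$. Divide $[0,1]$ into finitely many intervals, on each of which every $f_j^\pm$ is maximized by the row of a fixed input $x_j^\pm$.

On such an interval, the $n$ sets $\{x_j^+,x_j^-\}$ are disjoint subsets of $[n+k]$. Hence at most $k$ of them have two elements. The slope of the $j$-th term of $F(\conv(W^\theta))$ is at most $4\,d_{n+k}(W,W')$ in absolute value. If $x_j^+=x_j^-$, it is at most $\osc(f_j^+-f_j^-)\,d_{n+k}(W,W')$. Integrate over $\theta$ and sum over the links.
\end{proof}

From now on, a fraction with denominator $k=0$ is read as $+\infty$.

\begin{myprop}
\label{propBumps}
Let $3\leq n\leq q$ and $0<h\leq 1/4$. There exist $K_h,L_h\in\DMC^{(i)}_{[n],\Y}$ such that $d(K_h,L_h)\leq 3h^2$ and, for every $k\geq 0$,
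$$\rho_{n+k}(K_h,L_h)\geq\min\Big\{\frac h8,\frac{nh^2}{30k}\Big\}.$$
\end{myprop}
\begin{proof}
Identify $[n]$ with a subset of $\Y$. For $3\leq j\leq n$, let
$$v_j=\frac{1-h}2(e_1+e_2)+he_j,\qquad v_j'=v_j+h(e_2-e_1).$$
Let $K_h=\conv\{e_1,e_2,v_3,\ldots,v_n\}$ and $L_h=\conv\{e_1,e_2,v_3',\ldots,v_n'\}$. The mixture of $v_j$ and $e_2$ with weight $2h/(1-h)$ on $e_2$ is at distance $2h^2/(1-h)$ from $v_j'$. The mixture of $v_j'$ and $e_1$ with weight $2h/(1+h)$ on $e_1$ is at distance $2h^2/(1+h)$ from $v_j$. Therefore, $d(K_h,L_h)\leq 3h^2$.

Define $f_j^\pm(P)=P(j)$ for $j=1,2$, and
$$f_j^\pm(P)=P(j)\pm\frac h8\big(P(2)-P(1)\big)\qquad\text{for }j\geq 3.$$
We check the hypothesis of Lemma~\ref{lemPotential} with $\delta=h/8$. Let $d(M,K_h)<h/8$, and let $P$ maximize $f_j^+$ or $f_j^-$ on $M$. If $j\leq 2$, then $P(j)\geq 1-h/8$. If $j\geq 3$, the maximum is at least $3h/4$, so $P(j)\geq 5h/8$. Every $P\in M$ has total mass $1$ and satisfies $\sum_{j\geq 3}P(j)\leq 9h/8$. Hence no point of $M$ meets these requirements for two different indices.

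For $j\geq 3$, both $f_j^+$ and $f_j^-$ are maximized at $v_j$ on $K_h$ and at $v_j'$ on $L_h$. This gives $F(K_h)=0$ and $F(L_h)=(n-2)h^2/2$. Moreover, $\osc(f_j^+-f_j^-)=h/2$ for $j\geq 3$. So a chain of length $\lambda<h/8$ satisfies
$$\frac{(n-2)h^2}2\leq 4k\lambda+\frac{(n-2)h^2}{16}.$$
This is impossible if $k=0$. Otherwise, $\lambda\geq 7(n-2)h^2/(64k)\geq nh^2/(30k)$.
\end{proof}

\subsection{The optimal modulus for each number of links}

For $1\leq\ell\leq\infty$, define
$$\Omega_\ell(\eps)=\sup\big\{\rho_n^\ell(K,L):\;n\geq 1,\;K,L\in\DMC^{(i)}_{[n],\Y},\;d(K,L)\leq\eps\big\}.$$

\begin{mythe}
\label{theChains}
For every $q\geq 3$ and $0<\eps\leq 1$, we have:
\begin{itemize}
\item[(a)] $\Omega_1(\eps)=1$.
\item[(b)] $\frac1{30}\,\omega_q(\eps)\leq\Omega_2(\eps)\leq 48\,\omega_q(\eps)$.
\item[(c)] $\frac1{32}\sqrt\eps\leq\Omega_\ell(\eps)\leq 110\sqrt\eps$ for every $3\leq\ell\leq\infty$.
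\end{itemize}
The lower bounds in (a) and (c) already hold with $n=3$.
\end{mythe}
\begin{proof}
(a) For $0<h<\eps$, consider the triangles $\conv\{e_1,e_2,(1-h)e_1+he_3\}$ and $\conv\{e_1,e_2,(1-h)e_2+he_3\}$. Their similarity distance is at most $h$. A link of width $3$ is a bijection between their vertices. The first triangle has two vertices with $P(1)\geq 1-h$, and the second has only one with $P(1)>0$. So every such link has length at least $1-h$, and we let $h\to0$.

(b) The lower bound follows from Proposition~\ref{propTree}, with $D$ and $N$ as in the proof of Theorem~\ref{theKappa}. For the upper bound, take points $P_j,P_j'$ that attain $\kappa=\kappa(K,L)$, and let $M=\conv\{P_1,\ldots,P_s\}$. Then $d(K,M)\leq\kappa$ and $d(M,L)\leq 2\kappa$. Lemma~\ref{lemLink}, used with the pairs $(P_j,P_j)$ and then with the pairs $(P_j,P_j')$, gives $\rho_n^2(K,L)\leq 3\kappa$. Now apply Proposition~\ref{propKappaUpper}.

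(c) Use Proposition~\ref{propThree}, and Proposition~\ref{propBumps} with $n=3$, $k=0$ and $h=\sqrt\eps/4$.
\end{proof}

The theorem determines how much regularity a channel parameter keeps when it is transferred to the quotient space.

\begin{mycor}
Let $\phi:\DMC_{[n],\Y}\to\mathbb{R}$ be $1$-Lipschitz for $d_n$ and constant on input-equivalence classes. Then $|\phi(K)-\phi(L)|\leq 110\sqrt{d(K,L)}$ on $\DMC^{(i)}_{[n],\Y}$. For $n=3$, there is such a $\phi$ that is not H\"older continuous for $d$ with any exponent larger than $1/2$.
\end{mycor}
\begin{proof}
Summing along a chain gives $|\phi(K)-\phi(L)|\leq\rho_n(K,L)$, which proves the first claim. For the second, let $\phi(M)=\inf_{i\geq 1}\rho_3(M,K_{4^{-i}})$, with $K_h$ and $L_h$ as in the proof of Proposition~\ref{propBumps}. Comparing the largest values of $P(3)$ shows that $d(L_h,K_{h'})\geq|h-h'|$. So for $h=4^{-i}$ we have $\phi(L_h)\geq h/8$ and $\phi(K_h)=0$, while $d(K_h,L_h)\leq 3h^2$.
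\end{proof}

\section{The effect of additional input symbols}
\label{secSpare}

On classes of input-rank at most $n$, the metric $\rho_{2n}$ equals $d$, whereas $\rho_n$ can be of order $\sqrt d$. The following theorem describes the transition. In particular, a single additional input makes the two metrics Lipschitz equivalent on these classes.

\begin{mythe}
\label{theSpare}
There is an absolute constant $C$ such that, for every $n\geq 1$, $0\leq k\leq n$ and $0<\eps\leq 1$, all $K,L\in\DMC^{(i)}_{[n],\Y}$ with $d(K,L)\leq\eps$ satisfy
$$\rho_{n+k}(K,L)\leq C\min\Big\{\sqrt\eps,\frac{n\eps}k\Big\}.$$
If $q\geq n\geq 3$, some such pair satisfies $\rho_{n+k}(K,L)\geq\frac1{480}\min\{\sqrt\eps,n\eps/k\}$.
\end{mythe}
\begin{proof}
The lower bound is Proposition~\ref{propBumps} with $h=\sqrt\eps/4$. The upper bound of order $\sqrt\eps$ is Proposition~\ref{propThree}. It remains to prove the linear bound for $k\geq 1$.

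Use the walk of Section~\ref{secWalk}, repeating vertices so that $|A|=|B|=n$. This time, we pair states according to their transition probabilities. Let
$$G=\Pi+\Pi^3+\cdots+\Pi^{39},\qquad\eta=1/12800.$$
Every row of $G$ sums to $20$. Choose a maximal collection of disjoint pairs $(a_j,b_j)\in A\times B$, $1\leq j\leq s$, with $G(a_j,b_j)\geq\eta$ and $G(b_j,a_j)\geq\eta$. Let $I\subset A$ and $I'\subset B$ be the sets of unpaired states. Both have size $n-s$.

We first show that the walk returns quickly to only a few unpaired states. For $a\in I$, let $\pi(a)=\sum_{b\in I'}G(a,b)G(b,a)$. This bounds the probability that the walk from $a$ has $X_1\in I'$ and returns to $a$ within $40$ steps. By maximality, one factor of each product is smaller than $\eta$. Therefore,
$$\sum_{a\in I}\pi(a)\leq\eta\sum_{a\in I,\,b\in I'}\big(G(a,b)+G(b,a)\big)\leq 40\eta(n-s).$$
So at most $(n-s)/4$ states of $I$ have $\pi(a)>1/80$. Let $S$ consist of these states and of the subset of $I$ given by Lemma~\ref{lemThin}. Then $|S|\leq(n-s)/2$. Define $S'\subset I'$ symmetrically.

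Start the walk in $A$, and suppose that $X_0,\ldots,X_{38}$ are all unpaired and outside $S$. One of the following must happen:
\begin{itemize}
\item The $20$ states $X_0,X_2,\ldots,X_{38}$ are distinct members of $I\setminus S$. This has probability at most $1/2$ by Lemma~\ref{lemThin}.
\item For some even $t\leq 36$, we have $X_t\in I\setminus S$ and $X_{t+1}\in I'$, and the walk returns to $X_t$ within $38$ steps. This has probability at most $19/80<1/4$.
\end{itemize}
Hence, from any initial state, the walk reaches $S$ or a paired state within $39$ steps with probability at least $1/4$. From a paired state, it reaches the other member of the pair within $39$ steps with probability at least $\eta/20$. The same holds with $S'$ in place of $S$.

Call a set of states \emph{admissible} if it consists of $S$ or $S'$, together with one member of each pair. From every state, a given admissible set is reached within $78$ steps with probability at least $\eta/80$. Its mean hitting time is thus at most $C_0=78\cdot 80/\eta$. By \eqref{eqDrift}, every state is within $C_0\eps$ of its hull. It follows that $K$, $L$ and the hulls of the admissible sets are pairwise within $C_0\eps$.

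Now pass through the sets
$$A,\quad S\cup\{a_1,\ldots,a_s\},\quad S'\cup\{a_1,\ldots,a_s\},\quad\ldots,\quad S'\cup\{b_1,\ldots,b_s\},\quad B,$$
where in the middle part we replace the states $a_j$ by the states $b_j$, at most $k$ at a time. In the first two steps and in the last step, the union of the two consecutive sets has at most $n$ states, because $|S|+|S'|+s\leq n$. In the other steps, it has at most $n+k$ states. By Lemma~\ref{lemLink},
$$\rho_{n+k}(K,L)\leq\big(3+\lceil s/k\rceil\big)C_0\eps\leq 5C_0\,\frac{n\eps}k.$$
\end{proof}

One might suspect that $\rho_n$ exceeds $d$ because similar classes cannot be joined by a short path inside $\DMC^{(i)}_{[n],\Y}$. The same construction rules this out.

\begin{mycor}
\label{corPaths}
There is an absolute constant $C'$ such that any $K,L\in\DMC^{(i)}_{[n],\Y}$ are joined by a path in $\DMC^{(i)}_{[n],\Y}$ whose length in the similarity metric is at most $C'd(K,L)$.
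\end{mycor}
\begin{proof}
The path is constructed in Appendix~\ref{appPaths}.
\end{proof}

\section{Conclusion}

For at least three outputs and unrestricted finite input alphabets, the description of input-equivalence by the characteristic is stable with modulus $\min\{1,(\eps\log q)^{1/3}\}$. The identification of the similarity and quotient topologies holds with modulus $\sqrt\eps$. Both moduli are optimal up to absolute constants, which we have not tried to optimize.

Two questions about the joint dependence on the alphabet sizes remain. We know the order of the largest matching error when the input-rank is unrestricted (Theorem~\ref{theKappa}) and when $q$ is fixed (Propositions~\ref{propKappaUpper} and \ref{propRank}). What is its order as a function of $n$, $q$ and $\eps$ together? Also, the lower bound of Theorem~\ref{theSpare} uses $q\geq n$. What is the optimal bound when $q$ is much smaller than $n$?

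\appendices

\section{Proof of Proposition \ref{propRank}}
\label{appRank}

Let $N=\min\{n-3,\lfloor\eps^{-1/3}\rfloor\}\geq 1$ and $r=\sqrt{N\eps}/4$. Since $N^3\eps\leq 1$, we have $r\leq 1/(4N)$. For integers $|i|\leq N$, let
$$x_i=\frac12+ir,\qquad\varphi_i=\frac Nr-N^2+1-i^2,\qquad z_i=\frac{\eps\varphi_i}{16}.$$
We have $0<\varphi_i\leq N/r$ and $\varphi_0\geq 3N/(4r)$. Hence $0<z_i\leq r$ and $z_0\geq 3r/4$.

Use $\Psi$ with $D=1$, and write $[x,z]$ for $\Psi((1-x,x),z)$. Let $K$ be the hull of the two endpoints $[0,0]$ and $[1,0]$ and of the points $[x_i,z_i]$ with $i$ even. Define $L$ in the same way with $i$ odd. Both have input-rank at most $N+3\leq n$.

For $|i|<N$, we have $\frac12(x_{i-1}+x_{i+1})=x_i$ and $\frac12(\varphi_{i-1}+\varphi_{i+1})=\varphi_i-1$. For $i=N$, let $\beta=r/(1-x_{N-1})$. Then $x_N=(1-\beta)x_{N-1}+\beta$ and $\varphi_{N-1}=2N/\beta$, so
$$(1-\beta)\varphi_{N-1}=\varphi_{N-1}-2N=\varphi_N-1.$$
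The case $i=-N$ is symmetric. In every case, $[x_i,z_i-\eps/16]$ is a mixture of the two neighbors of $[x_i,z_i]$, and these belong to the other polytope. Therefore, $d(K,L)\leq\eps/16$.

By \eqref{eqPsi}, the listed points are pairwise at distance at least $r/2$. If $\kappa(K,L)<r/2$, only the endpoints can be matched. But $[x_0,z_0]\in K$ is at distance at least $3r/4$ from their hull, a contradiction. Since $N\geq\min\{n/4,\eps^{-1/3}/2\}$, we conclude that
$$\kappa(K,L)\geq\frac{\sqrt{N\eps}}8\geq\frac1{16}\min\{\sqrt{n\eps},\eps^{1/3}\}.$$

\section{Proof of Corollary \ref{corPaths}}
\label{appPaths}

Let $\eps=d(K,L)>0$, and keep the notation of the proof of Theorem~\ref{theSpare}. The first two links and the last link of that chain can be taken of width $n$. By \eqref{eqProj}, linear interpolation of their rows gives three paths of length at most $C_0\eps$ each. We replace the middle part by the path
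$$M_\theta=\conv\big(S'\cup\{(1-\theta)a_j+\theta b_j:\;1\leq j\leq s\}\big),\qquad 0\leq\theta\leq 1,$$
which lies in $\DMC^{(i)}_{[n],\Y}$.

Fix $f\in[0,1]^{\Y}$, and let $g(P)=\max_{u\in A\sqcup B}f(u)-f(P)$. The function $g$ is affine and non-negative on the states, and \eqref{eqDrift} gives $\E_ug(X_t)\leq g(u)+t\eps$. If $u$ and $v$ form a pair, in either order, summing over $t=1,3,\ldots,39$ gives
$$\eta\,g(v)\leq 20\big(g(u)+39\eps\big).$$
Consequently, if $g\leq c\eps$ at one point of a segment $[a_j,b_j]$, then $g\leq\psi(c)\eps$ on the whole segment, where $\psi(c)=20(c+39)/\eta$.

The set $S'\cup\{a_1,\ldots,a_s\}$ is admissible, so it contains a state with $g\leq C_0\eps$. Hence $\min_{M_\theta}g\leq\psi(C_0)\eps$ for every $\theta$. If $(1-\theta)a_j+\theta b_j$ attains this minimum, then $|f(a_j)-f(b_j)|\leq C_1\eps$, where $C_1=\psi(\psi(C_0))$. Thus the piecewise affine function $\theta\mapsto\max_{M_\theta}f$ has slopes of absolute value at most $C_1\eps$. By \eqref{eqSupport}, $d(M_\theta,M_{\theta'})\leq C_1\eps|\theta-\theta'|$. The corollary follows with $C'=3C_0+C_1$.

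\end{document}
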